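# Stochastic Relaxation with Arbitrary Visiting Orders: A Necessary and Sufficient Condition for Annealing

Claude

*Autonomous unpublished manuscript*

**Abstract**—The annealing theorem of Geman and Geman gives a sufficient condition for the Gibbs Sampler to converge to the states of minimal energy, assuming bounded gaps between visits to each site. Hajek's theorem gives the exact cooling rate, assuming a fixed mechanism for proposing moves. We treat any energy on a finite configuration space, any deterministic visiting order, and any nonincreasing temperature sequence tending to zero. The distribution of the sampler always converges, along a curve whose length is bounded in terms of the number of configurations alone. The limit is concentrated on the minima, for every initial state, if and only if each nonminimal configuration has a path to lower energy along which an explicit min-plus recursion diverges. Adding the same requirement between minima characterizes convergence to the uniform distribution on them from every starting time and state. We deduce the best sufficient condition expressible through complete sweeps and the critical depth. We also obtain exact logarithmic cooling constants for polynomially slowing clocks and for tile-by-tile scans of polynomially growing duration.

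**Index Terms**—Annealing, asynchronous updating, Gibbs Sampler, nonstationary Markov chain, relaxation, visiting order.

## I. Introduction

Annealing with the Gibbs Sampler is controlled by two sequences: the sites $n_1,n_2,\dots$ at which the configuration is resampled, and the temperatures $T(1),T(2),\dots$ at which this is done. Consider an energy with range $\Delta$ on a finite system of $N$ sites. Geman and Geman [8, Theorem B] proved convergence to the uniform distribution on its minima under two hypotheses. First, for some $\tau$, every $\tau$ consecutive steps visit all the sites. Second, $T(t)$ decreases to zero with $T(t)\ge N\Delta/\log t$ for large $t$.

The second hypothesis has been sharpened as far as possible for regular updating. For the Metropolis algorithm with a fixed proposal mechanism, Hajek [11] showed that the minima are found exactly when $\sum_t e^{-d/T(t)}=\infty$, where $d$ is the depth of the deepest nonglobal minimum.

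The first hypothesis excludes processors that stall, slow down, or dwell longer and longer on one region of a picture. For such visiting orders Hajek's series no longer decides the matter. Section VII contains an example in which every site is visited with positive frequency, the series diverges, and annealing fails.

We remove the first hypothesis and replace the second by a condition that is necessary and sufficient. The visiting order may be any sequence fixed in advance, and the temperature any nonincreasing sequence tending to zero. Informally, the condition is as follows.

1) Regard a path of configurations as a row of vessels. The capacity of a vessel is its Boltzmann factor relative to the first one, truncated at one. A link between two vessels is open only when the site at which they differ is visited.

2) An adversary tries to block the path with one movable gate. The adversary is fined whenever the link carrying the gate opens, and pays the current capacity of any vessel that the gate is moved past.

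3) The path *conducts* if it cannot be blocked forever at finite cost. Annealing finds the minima from every initial state precisely when each nonminimal configuration has a conducting path to lower energy.

This is the content of Theorem B, which also describes the possible limits when annealing fails. It rests on Theorem A, by which the distribution of the sampler converges whatever the visiting order. Theorems C, D, and E evaluate the condition. For instance, if the $k$th complete sweep ends at time $\sigma_k$, then $T(\sigma_k)\ge\Delta/\log k$ for large $k$ suffices, however long the sweeps take. The results concern the limit $t\to\infty$ for a fixed system and do not give practical running times.

Section II fixes the model, and Section III defines conducting paths. Section IV compares our results with earlier ones. The general theorems are stated in Section V and the explicit schedules in Section VI. An example and some closing remarks follow. The proofs, which are self-contained, are in the Appendix.

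## II. Annealing Model

Let $S$ be a set of $N$ sites, let $\Lambda=\{0,\dots,L-1\}$ with $L\ge2$, and let $\Omega=\Lambda^S$. Put $M=|\Omega|$. The energy $U:\Omega\to\mathbb R$ is arbitrary, $\Delta=\max U-\min U$, and $\Omega_0$ is the set of minimizers, or *ground states*. We write $\pi_T$ for the Gibbs distribution proportional to $e^{-U/T}$, $\mathsf u_R$ for the uniform distribution on a set $R$, and $\pi_0=\mathsf u_{\Omega_0}$.

The visiting order $n_1,n_2,\dots$ is any deterministic sequence in $S$. Throughout, we assume
$$T(1)\ge T(2)\ge\cdots>0,\qquad T(t)\to0. \tag{2.1}$$

An *$s$-fiber* is a maximal set of configurations that agree off the site $s$. The Gibbs Sampler is the Markov chain $X(t)$ whose transition matrix from time $t-1$ to time $t$ is
$$K_t(z,z')=\begin{cases}\pi_{T(t)}(z')/\pi_{T(t)}(B),& z,z'\text{ lie in the same } n_t\text{-fiber }B,\\ 0,&\text{otherwise.}\end{cases} \tag{2.2}$$
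The distribution of $X(t)$, when the chain is started from $\eta$ at time $r$, is denoted by $P(t,\cdot\mid r,\eta)$. The norm $\|\cdot\|$ is the $L^1$ norm.

## III. Paths and Gates

A *path* is a sequence $\gamma=(x_0,\dots,x_m)$, $m\ge1$, in which $x_{i-1}$ and $x_i$ differ at exactly one site $s_i$. We call this pair *link $i$*. Configurations may be repeated. The *toll* of a configuration $z$ at time $t$ is
$$c_t(z)=\exp\{-(U(z)-U(x_0))^+/T(t)\}. \tag{3.1}$$

A *gate* on $\gamma$ is any sequence $i_0,i_1,\dots$ of links. In moving from link $i$ to link $i'$, it *passes* each $x_j$ with $\min(i,i')\le j<\max(i,i')$. Let $\rho_t(i,i')$ be the sum of the tolls $c_t(x_j)$ over these $j$. The cost of the gate at time $t\ge1$ is
$$1\{s_{i_t}=n_t\}+\rho_t(i_{t-1},i_t). \tag{3.2}$$
The first term is called a *fine*. The path **conducts** if every gate on it has infinite total cost.

The least cost can be computed recursively. Set $\theta_0(i)=0$ and
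$$\theta_t(i)=1\{s_i=n_t\}+\min_{i'}\{\theta_{t-1}(i')+\rho_t(i',i)\}. \tag{3.3}$$
Then $\min_i\theta_t(i)$ is the least cost through time $t$. Since there are finitely many links, a diagonal argument shows that $\gamma$ conducts if and only if $\min_i\theta_t(i)\to\infty$.

*Case 1:* $m=1$. The path conducts if and only if $s_1$ is visited infinitely often.

*Case 2:* $m=2$ and $s_1\ne s_2$. Call $t$ a switch if $n_t$ is one of these two sites and the preceding visit to either of them was to the other. The path conducts if and only if the sum of $c_t(x_1)$ over the switches diverges. Thus it is the alternations between sites that count, rather than the visits.

Write $x\rightsquigarrow y$ if some path from $x$ to $y$ conducts. Call $x$ **stable** if there is no $y$ with $x\rightsquigarrow y$ and $U(y)<U(x)$. Ground states are stable. For stable $x$, define
$$R(x)=\{x\}\cup\{y: U(y)=U(x),\ x\rightsquigarrow y\}. \tag{3.4}$$

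Finally, a path is *reduced* if between any two occurrences of the same configuration there is one of strictly lower energy. In a reduced path, a configuration of least energy occurs only once, and deleting it leaves two reduced (possibly empty) sequences. By induction, a reduced path has at most $2^M-1$ terms, so there are finitely many reduced paths.

## IV. Related Annealing Theorems

The method of [8] bounds the contraction achieved in one sweep. It was developed further in, for example, [1] and [18], the latter allowing general visiting schemes. The resulting conditions are sufficient only. Gerber and Bornn [9] give sufficient conditions for time-varying proposals on continuous spaces.

Hajek's theorem [11] is the closest predecessor of ours. It assumes (2.1) and a fixed, irreducible, weakly reversible proposal mechanism. Tsitsiklis [17], Catoni [4], and Trouvé [16] obtain sharp results for chains whose transition probabilities have time-independent exponential orders in $1/T$. The constant $d^*$ of Section VI is that of Holley and Stroock [13]. Chiang and Chow [6] compare annealing by the Gibbs Sampler with annealing by the Metropolis algorithm, and Gaitonde and Mossel [7] compare the spectral gaps of different scans at fixed temperature. We claim no novelty for the critical constants of periodic or independent uniform scans. We know of no earlier exact criterion for arbitrary visiting orders.

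The use of time-dependent sets to obstruct ergodicity comes from the general theory of nonstationary chains; see Sonin [14]. Touri and Nedić [15] proved that infinite flow across all moving sets of constant size characterizes ergodicity of doubly stochastic chains. Bolouki and Malhamé [2] obtained a similar characterization for chains with an absolute probability sequence bounded away from zero. Those results do not cover annealing, where the Gibbs weights vanish at different rates. The "enclosures" of our Appendix adapt their moving sets to this situation. The reduction from moving sets to a gate on a single path appears to be new.

Finite total displacement is known for averaging systems with weights bounded below (Chazelle [5]) and for products of finitely many orthogonal projections in a fixed Euclidean space (Güntürk and Thao [10]). Theorem A differs in allowing the weights to change and degenerate. Its proof uses Gini's mean difference, together with geometric weighting in the spirit of Hendrickx and Tsitsiklis [12]. The recursion (3.3) is the offline optimum of a metrical task system [3]. The telescoping estimate (A.5) below is the device of [8, Lemma 3], applied to a different sequence of invariant measures.

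## V. Gibbs Sampler: Arbitrary Visiting Orders

The first result says that irregular updating cannot make the distribution oscillate forever.

**Theorem A (Finite Length):** *Assume (2.1). For every energy, visiting order, and initial distribution, the distributions $\mu_t$ of $X(t)$ satisfy*
$$\sum_{t\ge1}\|\mu_t-\mu_{t-1}\|\le(2M+1)(4M+1)^M. \tag{5.1}$$
*In particular, $\mu_t$ converges.*

The limit is governed by the conducting paths. Consider the following two conditions.

a) For every $x\notin\Omega_0$ there is a $y$ with $U(y)<U(x)$ and $x\rightsquigarrow y$.

b) $x\rightsquigarrow y$ for all distinct $x,y\in\Omega_0$.

**Theorem B (Annealing):** *Assume (2.1), and let the energy and visiting order be arbitrary. The sets $R(x)$ partition the stable configurations into classes $R_1,\dots,R_q$. For every $r$ and $\eta$ there is a probability vector $(p_j(r,\eta))$ such that*
$$\lim_{t\to\infty}P(t,\cdot\mid r,\eta)=\sum_{j=1}^q p_j(r,\eta)\,\mathsf u_{R_j}. \tag{5.2}$$
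*If $x\in R_j$, then $p_j(r,x)>0$ for all $r$, and $p_j(r,x)\to1$ as $r\to\infty$. Moreover:*

1) *$P(t,\Omega_0\mid0,\eta)\to1$ for every $\eta$ if and only if* a) *holds. Condition* a) *is also necessary and sufficient for the chain to enter $\Omega_0$ with probability one from every $X(0)=\eta$.*

2) *$P(t,\cdot\mid r,\eta)\to\pi_0$ for every $r$ and $\eta$ if and only if* a) *and* b) *hold.*

3) *If $x\ne y$ and $x\rightsquigarrow y$, then some reduced path from $x$ to $y$ conducts.*

We say that the sampler *succeeds* in the situation of 1), and *succeeds uniformly* in that of 2). By 3), either property is decided by the divergence of finitely many recursions (3.3). The second half of 1) shows that when a) fails, keeping the best configuration seen so far is no remedy.

## VI. Explicit Annealing Schedules

Let $W$ be a nonnegative function on paths that takes finitely many values. Define
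$$d(W)=\max_{x\notin\Omega_0}\ \min\{W(\gamma):\gamma\text{ leads from }x\text{ to lower energy}\},$$
$$d^*(W)=\max\Big\{d(W),\ \max_{x,y\in\Omega_0,\ x\ne y}\ \min\{W(\gamma):\gamma\text{ leads from }x\text{ to }y\}\Big\},$$
where an empty maximum is zero. The *height* of a path is $h(\gamma)=\max_jU(x_j)-U(x_0)$. Then $d=d(h)$ is Hajek's critical depth. With $d^*=d^*(h)$, we have $d\le d^*\le\Delta$.

Suppose that every site is visited infinitely often. Let $\sigma_0=0$, and let $\sigma_k$ be the first time by which all sites have been visited after $\sigma_{k-1}$. Put
$$\Sigma(D)=\sum_{k\ge1}e^{-D/T(\sigma_k)}.$$

**Theorem C (Sweeps):** *Assume (2.1) and that every site is visited infinitely often.*

1) *The sampler succeeds if $\Sigma(d)=\infty$, and succeeds uniformly if $\Sigma(d^*)=\infty$.*

2) *Success requires $\sum_te^{-d/T(t)}=\infty$, and uniform success requires the same with $d^*$. If $\sigma_k=O(k)$, the conditions in* 1) *are therefore necessary.*

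3) *If $N\ge2$, $D>0$, and $\Sigma(D)<\infty$, there is an energy with nearest-neighbor interactions along a chain, and with $d=d^*=D$, for which the sampler does not succeed.*

Thus, for $N\ge2$ and $D>0$, such a visiting order and temperature schedule succeed for all energies of depth at most $D$ exactly when $\Sigma(D)=\infty$. The theorem of [8] is a special case of 1). Its hypotheses give $\sigma_k\le k\tau$, and hence $e^{-d^*/T(\sigma_k)}\ge(k\tau)^{-1/N}$ for large $k$.

For a particular energy, counting sweeps can be wasteful, since a slowly visited site may be needed only at low altitude. The next theorem gives the exact trade-off.

**Theorem D (Slowing Clocks):** *Suppose that there are exponents $a_s\in(0,1]$ and a constant $\kappa$ such that, for all $t\ge1$, the site $s$ is visited at least once in $(t,t+\kappa t^{1-a_s}]$ and at most $\kappa t^{a_s}$ times in $[1,t]$. Let $T(t)=C/\log(1+t)$ with $C>0$, and put*
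$$W_1(\gamma)=\max_{1\le i\le m}\frac{\max\{U(x_{i-1}),U(x_i)\}-U(x_0)}{a_{s_i}}.$$
*The sampler succeeds if and only if $C\ge d(W_1)$, and succeeds uniformly if and only if $C\ge d^*(W_1)$.*

Next, cover $S$ by finitely many nonempty *tiles* $S_l$, which may overlap, and fix $\alpha\ge0$. In round $k=1,2,\dots$ of a *tiled scan*, each tile in turn receives $\lceil k^\alpha\rceil$ raster scans.

A *subdivision* of a path cuts it into consecutive pieces, each of which changes only sites of one tile. The configurations at which successive pieces meet are its *junctions*. Put
$$W_2(\gamma)=\min_{\text{subdivisions}}\ \max\Big\{\frac{h(\gamma)}{1+\alpha},\ \max_{\text{junctions }z}\big(U(z)-U(x_0)\big)\Big\}.$$

**Theorem E (Tiles):** *For a tiled scan with temperature $C/\log(1+k)$ throughout round $k$, where $C>0$, the sampler succeeds if and only if $C\ge d(W_2)$. It succeeds uniformly if and only if $C\ge d^*(W_2)$.*

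## VII. An Example

Take three binary sites, the tiles $\{1,2\}$ and $\{2,3\}$, and $\alpha=3$. The sites are visited with frequencies $1/4$, $1/2$, $1/4$. Let
$$U(000)=0,\quad U(100)=2,\quad U(110)=1,\quad U(101)=-1,$$
and let $U=10$ elsewhere. Then $d=2$, so Hajek's series diverges exactly when $C\ge1/2$. Each round sees the end of at least one sweep and of a bounded number of them, so $\Sigma(d)$ diverges exactly when $C\ge2$.

The true threshold is $C=1$. The path
$$000,\ 100,\ 110,\ 100,\ 101,$$
with a junction at $110$, has $W_2\le1$. A path from $000$ to $101$ with $W_2<1$ would have to avoid energy $10$. It would then change both site 1 and site 3 during a single excursion in $\{100,110\}$, and so have a junction of energy at least $1$, a contradiction. Every other nonminimal configuration has a path to lower energy with $W_2\le1/4$. Hence $d(W_2)=1$.

The detour through $110$ is essential: at $C=1$, no self-avoiding path from $000$ to $101$ conducts. On $000,100,101$, a gate need only pass $100$ twice per round, at toll $(1+k)^{-2}$. Any other self-avoiding path contains a configuration of energy $10$ between links at different sites, and a gate can move back and forth across it at cost $O(k^{-7})$ per round. The dead end $110$ stores probability while one tile is scanned and releases it while the other is.

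## VIII. Concluding Remarks

The proofs of Theorems A and B use only the fact that each step resamples within the cells of a partition of $\Omega$. They therefore apply to block updates, including simultaneous updates of sites that are not neighbors. In that setting a link joins any two distinct configurations, and a gate is fined when the ends of its link share a cell.

If the visiting order is random but independent of the resampling, the theorems apply to each of its realizations. Independent uniform visits, for example, have $\sigma_k=O(k)$ almost surely. Orders that react to the current configuration, and temperatures that are not monotone, are not covered. We have not tried to optimize the constant in (5.1).

## Appendix: Proofs of Theorems

### Background and Notation

Measures are row vectors. A set is *$t$-closed* if it is a union of $n_t$-fibers, and $[A]_t$ is the smallest $t$-closed set containing $A$. Three facts follow from (2.2):

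- $K_t(z,z)>0$ for all $z$.
- For any measure $\mu$, the ratio $(\mu K_t)/\pi_{T(t)}$ is constant on $n_t$-fibers.
- The restriction of $\pi_{T(t)}$ to a $t$-closed set is invariant under $K_t$.

When a base configuration $x$ has been fixed, $c_t$ is given by (3.1) with $x_0=x$, and $c_t(A)=\sum_{z\in A}c_t(z)$. The toll $c_t(z)$ is nonincreasing both in $t$ and in $U(z)$.

An *enclosure* of $x$ is a sequence of $t$-closed sets $A_t\ni x$, defined for all $t$ from some $t_0$ on, such that
$$\sum_{t>t_0}c_t(A_t\triangle A_{t-1})<\infty. \tag{A.1}$$
It *excludes* $y$ if $y\notin A_t$ for all $t\ge t_0$.

A function $\lambda$ on $\Omega$ is *balanced* if, whenever $x\rightsquigarrow y$,
$$U(y)<U(x)\ \Rightarrow\ \lambda(x)=0,\qquad U(y)=U(x)\ \Rightarrow\ \lambda(x)=\lambda(y).$$
The balanced functions form a linear subspace, which is closed.

### Proof of Theorem A

Label the configurations $1,\dots,M$ in order of nondecreasing energy. Let $\pi_t^k$ be $\pi_{T(t)}$ conditioned on $\{k,\dots,M\}$. For a probability distribution $\mu$, set
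$$G_k(\mu,t)=\frac12\sum_{u,v\ge k}\big|\mu(u)\pi_t^k(v)-\mu(v)\pi_t^k(u)\big|.$$
Then $0\le G_k\le1$, and the triangle inequality gives
$$|G_k(\mu,t)-G_k(\mu',t')|\le\|\mu-\mu'\|+\|\pi_t^k-\pi_{t'}^k\|. \tag{A.2}$$
Let $\epsilon=1/(4M+1)$, so that $\sum_{k\ge1}\epsilon^k=1/(4M)$. Define
$$V(\mu,t)=\sum_{k=1}^M\epsilon^kG_k(\mu,t),\qquad 0\le V\le\frac1{4M}.$$

First consider resampling on a single fiber $B$ at temperature $T(t)$. This replaces $\mu$ by $\mu'$, where $\mu'(u)=\mu(B)\pi_{T(t)}(u)/\pi_{T(t)}(B)$ on $B$ and $\mu'=\mu$ elsewhere. Put $\delta=\|\mu'-\mu\|$ and $b=\min B$.

Fix $k\le b$ and write $p=\pi_t^k$. The terms of $G_k$ with $u,v\notin B$ are unchanged. For each $v\ge k$ outside $B$,
$$\sum_{u\in B}|\mu'(u)p(v)-\mu(v)p(u)|=|\mu(B)p(v)-\mu(v)p(B)|\le\sum_{u\in B}|\mu(u)p(v)-\mu(v)p(u)|,$$
so the mixed terms do not increase in total. The terms with $u,v\in B$ vanish after resampling. Before it, they contribute at least
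$$\frac12\sum_{u\in B}|\mu(u)p(B)-\mu(B)p(u)|=\frac12p(B)\,\delta.$$

Hence $G_k$ does not increase for $k\le b$. Since $\pi_t^b(B)\ge\pi_t^b(b)\ge1/M$, the quantity $G_b$ decreases by at least $\delta/(2M)$. For $k>b$, (A.2) shows that $G_k$ increases by at most $\delta$. Therefore
$$V(\mu',t)-V(\mu,t)\le-\frac{\epsilon^b\delta}{2M}+\frac{\epsilon^b\delta}{4M}\le-\frac{\epsilon^M\delta}{4M}.$$
Applying $K_t$ amounts to doing this on each $n_t$-fiber in turn. The fibers are disjoint, so the displacements add, and
$$\frac{\epsilon^M}{4M}\|\mu_t-\mu_{t-1}\|\le V(\mu_{t-1},t)-V(\mu_t,t). \tag{A.3}$$

It remains to account for cooling. For $j\ge k$,
$$\frac{1-\pi_t^k(\{k,\dots,j\})}{\pi_t^k(\{k,\dots,j\})}=\frac{\sum_{u>j}e^{-(U(u)-U(j))/T(t)}}{\sum_{k\le u\le j}e^{-(U(u)-U(j))/T(t)}}.$$
On the right, the numerator is nonincreasing in $t$ and the denominator is nondecreasing. So $\pi_t^k(\{k,\dots,j\})$ is monotone in $t$, and $\pi_t^k(j)$ is a difference of two monotone sequences in $[0,1]$. It follows that $\sum_t\|\pi_{t+1}^k-\pi_t^k\|\le2M$. By (A.2),
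$$\sum_t|V(\mu_t,t+1)-V(\mu_t,t)|\le\frac{2M}{4M}.$$
Summing (A.3) now gives $\epsilon^M\sum_t\|\mu_t-\mu_{t-1}\|\le1+2M$. Q.E.D.

### Proof of Theorem B

The argument depends on three lemmas.

**Lemma 1:** *If some enclosure of $x$ excludes $y$, then no path from $x$ to $y$ conducts.*

**Lemma 2:** *Every $x$ has an enclosure that excludes each $y\ne x$ to which no reduced conducting path leads from $x$.*

**Lemma 3:** *For any starting time and initial distribution, the limit of the distribution of $X(t)$ is balanced.*

The limit in Lemma 3 exists by Theorem A, applied to the shifted sequences. We deduce the theorem and then prove the lemmas.

Part 3) is immediate from Lemmas 1 and 2.

Fix a stable $x$, and let $(A_t)$ be its enclosure from Lemma 2. Each $z\in A_t$ satisfies $U(z)\ge U(x)$, and if equality holds then $z\in R(x)$. Consequently
$$\nu_t=c_t1_{A_t}$$
is a multiple of $\pi_{T(t)}$ restricted to $A_t$. Thus $\nu_tK_t=\nu_t$, and also $\nu_t(x)=1$. Furthermore,
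$$\|\nu_t-\nu_{t-1}\|\le c_t(A_t\triangle A_{t-1})+\sum_z\big(c_{t-1}(z)-c_t(z)\big),$$
which is summable. Hence
$$\varepsilon_u:=\sum_{t>u}\|\nu_t-\nu_{t-1}\|\to0\qquad(u\to\infty). \tag{A.4}$$
In particular $\nu_t$ converges. Since $c_t(z)\to0$ when $U(z)>U(x)$, the limit is an indicator $1_Q$ with $x\in Q\subseteq R(x)$.

Let $\tilde K_t$ be $K_t$ with the rows outside $A_t$ replaced by zero. As $A_t$ is $t$-closed, $\tilde K_t$ describes the chain killed when $X(t)\notin A_t$. Both $K_t$ and $\tilde K_t$ fix $\nu_t$ and are contractions in $L^1$. Induction on $t$ therefore gives, for $t>u\ge t_0$,
$$\|\nu_uK_{u+1}\cdots K_t-\nu_t\|\le\varepsilon_u,\qquad\|\nu_u\tilde K_{u+1}\cdots\tilde K_t-\nu_t\|\le\varepsilon_u. \tag{A.5}$$

Put $\lambda_u=\lim_t\nu_uK_{u+1}\cdots K_t$. By Lemma 3, $\lambda_u$ is balanced, and by (A.5), $\|\lambda_u-1_Q\|\le\varepsilon_u$. Letting $u\to\infty$ shows that $1_Q$ is balanced. Since $x\in Q$, this forces $Q=R(x)$. We have proved that $1_{R(x)}$ is balanced for every stable $x$.

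Let $y\in R(x)$. Balance of $1_{R(x)}$ shows that $y$ is stable and that $R(y)\subseteq R(x)$. Balance of $1_{R(y)}$ shows that $x\in R(y)$, and then that $R(x)\subseteq R(y)$. So these sets partition the stable configurations. A balanced distribution vanishes at unstable configurations and is constant on each class. Lemma 3 thus yields (5.2).

Suppose that $x\in R_j$. Because $\nu_u(x)=1$, we have $\lim_tP(t,\cdot\mid u,x)\le\lambda_u$. The mass of $\lambda_u$ outside $R_j$ is at most $\varepsilon_u$, so $p_j(u,x)\ge1-\varepsilon_u\to1$. The chain can remain at $x$ during any finite interval with positive probability, and hence $p_j(r,x)>0$ for all $r$.

Condition a) says that the stable configurations are exactly the ground states. Given a), condition b) says that $q=1$. Part 2) and the first assertion of 1) now follow from (5.2) and the properties of $p_j$ just proved.

If a) holds, the chain enters $\Omega_0$ almost surely, because $P(t,\Omega_0\mid0,\eta)\to1$. If a) fails, take a stable $x\notin\Omega_0$. By the two bounds in (A.5), the chain started from $\nu_u$ loses mass at most $2\varepsilon_u$ to killing. Therefore
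$$P\big(X(t)\in A_t\text{ for all }t>u\mid X(u)=x\big)\ge1-2\varepsilon_u,$$
which is positive for large $u$. Started from $X(0)=x$, the chain thus has positive probability of remaining at $x$ until time $u$ and in the sets $A_t$ afterwards. It then never enters $\Omega_0$. Q.E.D.

*Proof of Lemma 1:* Let $\gamma=(x_0,\dots,x_m)$ lead from $x$ to $y$. Keep a gate on link 1 before time $t_0$. At each time $t\ge t_0$, move it according to the following rule.

- If exactly one end of its link is in $A_t$, it stays.
- If both ends are in $A_t$, it advances to the first link $i$ with $x_i\notin A_t$.
- If neither end is in $A_t$, it retreats to the nearest link $i$ with $x_{i-1}\in A_t$.

These links exist because $x_0\in A_t$ and $x_m\notin A_t$. After the move, exactly one end of the occupied link is in the $t$-closed set $A_t$. The site of that link is therefore not $n_t$, and there is no fine.

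The gate passes $x_j$ in the forward direction only when $x_j\in A_t$, and in the backward direction only when $x_j\notin A_t$. Successive passages of position $j$ have opposite directions. If they occur at times $t<t'$, then $x_j\in A_u\triangle A_{u-1}$ for some $u\in(t,t']$, and $c_{t'}(x_j)\le c_u(x_j)$. For fixed $j$ these time intervals are disjoint. So the total toll paid at position $j$ is at most one plus the sum (A.1). The gate has finite cost. Q.E.D.

*Proof of Lemma 2:* On each of the finitely many reduced paths from $x$ that do not conduct, choose a gate of finite cost. Choose $r$ so large that each of these gates pays less than $1$ at every time $t>r$. After time $r$, none of them is fined, and none passes a configuration of energy at most $U(x)$.

For $t>r$, let $Z_t$ consist of all $z$ whose energy is at least that of some configuration passed by one of these gates at time $t$. Then $x\notin Z_t$. Also, $c_t(Z_t)$ is at most $M$ times the combined cost of the gates at time $t$, so $\sum_tc_t(Z_t)<\infty$. Define
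$$A_r=\{x\},\qquad A_t=[A_{t-1}\setminus Z_t]_t\quad(t>r).$$
For $t>r$, the set $A_t$ is $t$-closed and contains $x$. Since $A_{t-1}\setminus A_t\subseteq Z_t$, the tolls of all departures from these sets have a finite sum. Each arrival of a given configuration, except the first, is preceded by a departure of its own, whose toll is at least as large. This proves (A.1), and $(A_t)_{t>r}$ is an enclosure.

Now suppose that $y\ne x$ belongs to $A_v$ for some $v>r$. Tracing the definition backwards produces a sequence $x=z_r,z_{r+1},\dots,z_v=y$ such that
$$z_{t-1}\notin Z_t,\qquad z_{t-1}\text{ and }z_t\text{ share an }n_t\text{-fiber}\qquad(r<t\le v). \tag{A.6}$$
Among all such sequences choose one with the fewest changes of value. Deleting consecutive repetitions gives a path $\gamma=(x_0,\dots,x_m)$ from $x$ to $y$.

This path is reduced. Otherwise the sequence would leave some $z$ and return to it without going below $U(z)$. We could then hold it at $z$ throughout that excursion. Lowering the energy of a configuration outside $Z_t$ keeps it outside $Z_t$, so (A.6) would be preserved with fewer changes.

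Suppose that $\gamma$ does not conduct, and let $(i_t)$ be the gate chosen for it. Write $z_t=x_{j_t}$, where $j_r=0$, $j_v=m$, and $j_t-j_{t-1}\in\{0,1\}$. We have $j_r<i_r$ and $j_v\ge i_v$. Let $t$ be the first time after $r$ at which $j_t\ge i_t$, so that $j_{t-1}<i_{t-1}$. There are two cases.

- If $j_{t-1}<i_t$, then $j_t=i_t=j_{t-1}+1$. The sequence crosses link $i_t$ at time $t$, so $s_{i_t}=n_t$ and the gate is fined. This contradicts the choice of $r$.
- If $i_t\le j_{t-1}<i_{t-1}$, the gate passes $x_{j_{t-1}}=z_{t-1}$ at time $t$. Then $z_{t-1}\in Z_t$, contradicting (A.6).

Hence $\gamma$ is a reduced conducting path from $x$ to $y$. Q.E.D.

*Proof of Lemma 3:* Let $\mu_t$ be the distribution of $X(t)$, and let $\mu_\infty$ be its limit. Fix $x$. For $t$ later than the starting time, put
$$w_t(z)=e^{-(U(z)-U(x))/T(t)},\qquad g_t(z)=\min\{1,\mu_t(z)/w_t(z)\}.$$
The function $g_t$ is constant on $n_t$-fibers.

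If $U(z)>U(x)$, then $c_t(z)g_t(z)=\min\{c_t(z),\mu_t(z)\}$. If $U(z)\le U(x)$, then $c_t(z)g_t(z)=\mu_t(z)/w_t(z)$, where $1/w_t(z)$ is monotone with values in $(0,1]$. In both cases Theorem A shows that $c_t(z)g_t(z)$ has finite total variation in $t$. Since
$$c_t|g_t-g_{t-1}|\le|c_tg_t-c_{t-1}g_{t-1}|+(c_{t-1}-c_t),$$
we obtain
$$\sum_t\sum_zc_t(z)|g_t(z)-g_{t-1}(z)|<\infty. \tag{A.7}$$
Let $A_t^\xi=\{z:g_t(z)>\xi\}$. The left side of (A.7) equals
$$\int_0^1\sum_tc_t(A_t^\xi\triangle A_{t-1}^\xi)\,d\xi.$$
So for almost every $\xi\in(0,1)$, the $t$-closed sets $A_t^\xi$ satisfy (A.1), as do their complements.

Suppose that $x\rightsquigarrow y$ and $U(y)\le U(x)$. We have $g_t(x)\to\mu_\infty(x)$. If $U(y)=U(x)$, then $g_t(y)\to\mu_\infty(y)$. If $U(y)<U(x)$, then $g_t(y)\le1/w_t(y)\to0$. Were the limits of $g_t(x)$ and $g_t(y)$ different, we could choose $\xi$ strictly between them for which (A.1) holds. From some time on, the sets $A_t^\xi$ or their complements would form an enclosure of $x$ excluding $y$, contrary to Lemma 1. The limits are therefore equal, and $\mu_\infty$ is balanced. Q.E.D.

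### Proof of Theorem C

1) During the $k$th sweep, a gate on $\gamma$ either stays on one link and is fined, or moves and pays at least $e^{-h(\gamma)/T(\sigma_k)}$. So $\gamma$ conducts if $\Sigma(h(\gamma))=\infty$. Since $\Sigma$ is nonincreasing, the assertion follows from Theorem B.

2) Suppose that $\sum_te^{-D/T(t)}<\infty$, so that $D>0$. Fix $x$, and let $A$ consist of $x$ and the endpoints of all paths from $x$ of height less than $D$. Every member of $[A]_t\setminus A$ has energy at least $U(x)+D$. Thus $([A]_t)$ is an enclosure of $x$, and it excludes every $y\notin A$ with $U(y)\le U(x)$.

Take $D=d$, with $x$ attaining the maximum in the definition of $d$. Lemma 1 shows that a) fails. Taking $D=d^*$ shows in the same way that a) or b) fails.

Finally, if $\sigma_k\le\tau k$ for an integer $\tau$ and all $k$, then (2.1) gives $\sum_te^{-D/T(t)}\le\tau+\tau\Sigma(D)$.

3) Number the sites $1,\dots,N$, and put
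$$U(z)=2D\,\#\{i<N:z_i\ne z_{i+1}\}+D\,1\{z_1\ne1\}.$$
The all-ones configuration $\mathbf 1$ is the unique ground state. The other constant configurations have energy $D$, and the nonconstant ones have energy at least $2D$.

From a nonconstant configuration, overwrite the first run of equal values, from right to left, with the value of the second run. This path has height zero and ends at lower energy. From a constant configuration other than $\mathbf 1$, writing ones from left to right gives a path to $\mathbf 1$ of height $D$, and every path has at least that height. Hence $d=d^*=D$.

The site $n_{\sigma_k}$ is not visited in $(\sigma_{k-1},\sigma_k)$. Let $s(t)$ be this site on that interval, and let $s(\sigma_k)$ be any other site. Then $s(t)\ne n_t$, so $A_t=\{z:z_{s(t)}=0\}$ is $t$-closed. It contains the all-zeros configuration $\mathbf 0$ and not $\mathbf 1$.

The set $A_t\triangle A_{t-1}$ contains no constant configuration, and it is empty unless $t$ is of the form $\sigma_k$ or $\sigma_k+1$. With base $\mathbf 0$, the sum (A.1) is therefore at most $2M\Sigma(D)$. By Lemma 1, $\mathbf 0$ is stable, and a) fails. Q.E.D.

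### Proof of Theorem D

Let $x\ne y$ and $U(y)\le U(x)$. By Theorem B, it suffices to show that $x\rightsquigarrow y$ exactly when some path from $x$ to $y$ has $W_1\le C$.

Suppose that such a path carries a gate of finite cost. The gate is eventually never fined, so it moves infinitely often. Let $t<t'$ be consecutive times at which it moves, both after the last fine, and let $s$ be the site of the link occupied between them. Then $t'-t\le\kappa t^{1-a_s}$, and so $1+t'\le(\kappa+2)t$. At time $t'$ the gate passes an end of that link, whose energy is at most $U(x)+Ca_s$. It pays at least
$$(1+t')^{-a_s}\ge\frac{t^{-a_s}}{\kappa+2}\ge\frac{t'-t}{\kappa(\kappa+2)t}\ge\frac{\log(t'/t)}{\kappa(\kappa+2)}.$$
These amounts have an infinite sum, a contradiction. So the path conducts.

Conversely, let $A$ consist of $x$ and the endpoints of all paths from $x$ with $W_1\le C$, and suppose that $y\notin A$. Put
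$$F_s=\{z:U(z)\le U(x)+Ca_s\},\qquad A_t=[A\cap F_{n_t}]_t.$$
Appending a link at site $s$ with both ends in $F_s$ preserves $W_1\le C$. Hence $A_t\cap F_{n_t}=A\cap F_{n_t}$, and in particular $x\in A_t$ and $y\notin A_t$.

Since $\Omega$ is finite, there is an $\varepsilon>0$ such that $c_t\le t^{-a_s-\varepsilon}$ outside $F_s$, for every $s$. Summing over dyadic intervals gives
$$\sum_tc_t(A_t\triangle A)\le M\sum_s\sum_{j\ge0}\kappa\,2^{(j+1)a_s}2^{-j(a_s+\varepsilon)}<\infty.$$
As $c_t(A_t\triangle A_{t-1})\le c_t(A_t\triangle A)+c_{t-1}(A_{t-1}\triangle A)$, the sets $A_t$ form an enclosure excluding $y$. Lemma 1 completes the proof. Q.E.D.

### Proof of Theorem E

Again let $x\ne y$ and $U(y)\le U(x)$. We show that $x\rightsquigarrow y$ exactly when some path from $x$ to $y$ has $W_2\le C$.

Take such a path, an optimal subdivision of it, and any gate. If the gate passes a junction in round $k$, it pays at least $1/(1+k)$. Otherwise it stays within one piece for the whole round. During each of the $\lceil k^\alpha\rceil$ scans of that piece's tile, it must then be fined or move, paying at least $(1+k)^{-1-\alpha}$. Either way, round $k$ costs at least $2^{-\alpha}/(1+k)$. So the path conducts.

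Conversely, put
$$F=\{z:U(z)\le U(x)+C\},\qquad F'=\{z:U(z)\le U(x)+(1+\alpha)C\}.$$
Let $J$ consist of $x$ and those members of $F$ that are endpoints of paths from $x$ with $W_2\le C$. Suppose that $y\notin J$.

Let $E_l\supseteq J$ be the set of configurations reachable from $J$ by changing sites of $S_l$, one at a time, without leaving $F'$. Appending such a piece at a junction in $J$ preserves $W_2\le C$, so $E_l\cap F=J$. While tile $S_l$ is being scanned, set $A_t=[E_l]_t$. Then $A_t\cap F'=E_l$ and $A_t\cap F=J$. In particular, $x\in A_t$ and $y\notin A_t$.

It follows that $A_t\triangle A_{t-1}$ never meets $F$, and that it meets $F'$ only when the tile changes. For some $\varepsilon>0$, the tolls in round $k$ are at most $k^{-1-\varepsilon}$ outside $F$ and at most $k^{-1-\alpha-\varepsilon}$ outside $F'$. The round has a bounded number of tile changes and $O(k^\alpha)$ steps, so it contributes $O(k^{-1-\varepsilon})$ to (A.1). Thus $(A_t)$ is an enclosure excluding $y$, and Lemma 1 applies. Q.E.D.
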